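# The Statistical Gain of Learning the Ridge by Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pelckmans, Suykens and De Moor proposed to tune ridge regression by minimizing a model selection criterion over a convex set containing the solution path. We determine the accuracy of this strategy and find that, in the worst case, the relaxed problem gives better estimates than the exact one. For designs of rank $N$ and Gaussian noise, every rule that outputs a ridge parameter can lose order $\sqrt N$ against the best ridge. Minimizing Mallows' criterion loses order $N^{1/3}$ over their polytope, and order $\log N$ over the convex hull of the path. Both orders are exact, and they need no penalty and no condition on the design or the signal. The hull also competes with every mixture of $k$ ridges at a price $k\log N$. A by-product is the optimal remainder for Mallows model averaging, the cube root of the oracle risk. The upper bounds extend to $L$-fold cross-validation.

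## 1 Introduction

The parameter of ridge regression [12] is usually chosen by cross-validation (CV) [28], generalized CV [8] or Mallows' $C_p$ [19]. The quality of a choice is measured by its *regret*, the risk in excess of the risk $R^*$ of an oracle. We measure both in units of the noise variance.

Against the best single ridge, Kneip [13] proved a regret $O(1+\sqrt{R^*})$ for $C_p$. Exponential weights reduce this to $O(\log(2+R^*))$ [7], and Bellec and Yang [2] reach $O(1)$ with a penalized convex program. These guarantees do not extend to the best *mixture* of estimators, which is the target of stacking [4] and model averaging [11]. For monotone shrinkage, or equivalently averages of nested models, the known regrets are of order $\sqrt N$ [3], or $\sqrt{R^*}$ up to logarithms [22]; see also [5]. For large arbitrary dictionaries a square root cannot be avoided [21]. In random design, recent work gives the excess prediction risk $O_P(n^{-1/2})$ for generalized CV [27] and studies CV over richer families of spectral filters [14, 18].

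Pelckmans, Suykens and De Moor [20] replaced the non-convex ridge path by a polytope, so that training and tuning become one convex program. They left the behavior of the relaxation in growing dimension open. This paper determines it. The table gives the exact order of the worst case regret of $C_p$ minimization, for designs of rank $N$. In the last entry the condition number is at most $\kappa$, where $2\le\kappa\le\exp(N^{1/6})$.

| set searched | against the best ridge | against the best element of the set |
|---|---|---|
| ridge path | $\sqrt N$ | $\sqrt N$ |
| polytope of [20] | $N^{1/3}$ | $N^{1/3}$ |
| convex hull of the path | $\log N$ | $\log\kappa\cdot\log N$ |

The upper bound in the first row is Kneip's, and everything else is proved below. No estimator can improve the last column for the two convex sets. The results have several consequences.

- (Relaxation) Minimizing over the convex hull of a dictionary is in general a suboptimal way to compete with its best element [15]. For the ridge path it is within a logarithm of the penalized method of [2].
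- (Sparsity) The same program competes with all mixtures of $k$ ridges at a price $k\log N$. For general dictionaries, such bounds come from averaging over all supports [26] or from incoherence conditions, which neighboring ridges violate.
- (Projection) Mapping the relaxed solution back to the path, as suggested in [20], raises the worst case regret to at least order $\sqrt N$.
- (Model averaging) Hansen's estimator [11] has regret $O((R^*)^{1/3}+\log N)$ for every family of nested models.
- (Cross-validation) The fold-coupled estimator of [20] has excess prediction risk $O(n^{-2/3})$ over any fixed ridge. With the convex hull this becomes $O(n^{-1}\log n)$.

Several tools are borrowed. We use offset processes [17], the adaptation of shape constrained least squares at low-dimensional faces [6, 1], and the level set description of isotonic estimators [10]. The lower bounds use hierarchical priors, as in the theory of empirical Bayes regret [25]. The link with the ridge is Descartes' rule of signs: a mixture of ridges cannot oscillate around a sparse one.

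Section 2 bounds the local complexity of the relaxed sets. Section 3 derives the oracle inequalities, first for $C_p$ and then for CV. Section 4 constructs designs on which the orders in the table are attained. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 2 The Ridge Solution Set and its Relaxations

Let $X\in\mathbb R^{n\times D}$ have rank $N\ge2$ and let $Y\in\mathbb R^n$. Let $\sigma_1\ge\dots\ge\sigma_N>0$ be the nonzero eigenvalues of $X^TX$, with orthonormal eigenvectors $U_i$, and put $\kappa=\max\{2,\sigma_1/\sigma_N\}$. A *filter* $h\in[0,1]^N$ defines the regressor
$$w(h)=\sum_{i=1}^N\frac{h_i}{\sigma_i}\,U_iU_i^TX^TY .$$
Ridge regression with parameter $\gamma\in[0,\infty]$ has the filter $h^\gamma_i=\sigma_i/(\sigma_i+\gamma)$.

**Definition 1 (Solution Set and Relaxations)** *Let*
$$\begin{aligned}
\mathcal S&=\{h^\gamma:0\le\gamma\le\infty\}, &\mathcal H&=\operatorname{conv}\mathcal S,\\
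\mathcal M&=\{h:1\ge h_1\ge\dots\ge h_N\ge0\}, &\mathcal P&=\{h\in\mathcal M:h_1/\sigma_1\le\dots\le h_N/\sigma_N\}.
\end{aligned}$$
*Let $\mathcal H_k$ consist of the convex combinations of at most $k$ points of $\mathcal S$.*

Then $\mathcal S\subset\mathcal H\subset\mathcal P\subset\mathcal M$. In the variables $h_i/\sigma_i$, the set $\mathcal P$ is the closure of the polytope of [20, Proposition 2] with $\gamma_0=0$. We say that a vector *has $m$ monotone pieces* if its index set splits into at most $m$ intervals on each of which it is monotone.

**Proposition 1 (Mixtures do not Oscillate)** *If $h'\in\mathcal H$ and $h\in\mathcal H_k$, then $h'-h$ has $2k+1$ monotone pieces.*

*Proof:* We have $h'_i-h_i=\Delta(\sigma_i)$ for a finite sum $\Delta(\sigma)=c_0+\sum_pc_p\sigma/(\sigma+\gamma_p)$ with $0<\gamma_1<\gamma_2<\dots<\infty$. At most $k$ of $c_1,c_2,\dots$ are negative, so this sequence changes sign at most $2k$ times. Moreover
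$$\Delta'(\sigma)=\sum_p\frac{c_p\gamma_p}{(\sigma+\gamma_p)^2}=\int_0^\infty e^{-\sigma t}\,t\sum_pc_p\gamma_pe^{-\gamma_pt}\,dt .$$
A nonzero exponential sum has no more real zeros than its coefficients have sign changes. A nonzero Laplace transform has no more zeros than the transformed function has sign changes. Both facts are in [23, Part V, Chapter 1]. Hence $\Delta'$ vanishes identically or has at most $2k$ positive zeros. □

Local complexity will be measured by the following process.

**Definition 2 (Offset Process)** *Independent pairs $(\zeta_i,q_i)$, $i=1,\dots,N$, with $q_i\ge0$ and $\omega_i^2=\mathbb Eq_i$, are* admissible *if*
$$\mathbb Ee^{t\zeta_i}\le e^{2t^2\omega_i^2}\ \ (|t|\le\tfrac14),\qquad \mathbb Ee^{-tq_i}\le e^{-t\omega_i^2/3}\ \ (0\le t\le1),\qquad \operatorname{Var}q_i\le4\omega_i^2. \tag{1}$$
*Put $W=\sum_i\omega_i^2$ and*
$$G_\lambda(\Delta)=2\sum_i\zeta_i\Delta_i-\lambda\sum_iq_i\Delta_i^2,\qquad G=G_1 .$$

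The first condition implies $\mathbb E\zeta_i=0$ and $\operatorname{Var}\zeta_i\le4\omega_i^2$. The pairs are admissible throughout this section.

**Proposition 2 (Few Monotone Pieces)** *There is a random variable $\Xi\ge0$ with $\mathbb P\{\Xi>C(\log(N+W)+x)\}\le e^{-x}$ for all $x\ge0$, such that $G(\Delta)\le m\,\Xi$ for every $m$ and every $\Delta\in[-1,1]^N$ with $m$ monotone pieces.*

*Proof:* Split each piece at its change of sign. This gives at most $2m$ intervals on which $\Delta$ has constant sign and $|\Delta|$ is monotone, and $G$ is additive over them. There are at most $4N^2$ choices of an interval, a sign and a direction. By a union bound it suffices to treat one choice, and by symmetry we take $\Delta\ge0$ nonincreasing on $I=\{a,\dots,b\}$ and zero elsewhere.

Let $W_i=\omega_a^2+\dots+\omega_i^2$. Divide $I$ into the cells $I_0=\{i:W_i\le1\}$ and $I_j=\{i:2^{j-1}<W_i\le2^j\}$ for $j\ge1$. At most $C\log(2+W)$ cells are nonempty, and sums over $j$ run over these. Let $\delta_j$ be the first value of $\Delta$ in $I_j$.

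View $\Delta$ as a step function equal to $\Delta_i$ on $(W_{i-1},W_i]$. For $j\ge1$ it is at least $\delta_j$ on $(2^{j-2},2^{j-1}]$, so
$$\sum_{j\ge1}2^j\delta_j^2\le4\sum_i\omega_i^2\Delta_i^2 .$$
Let $A_j$ be the largest partial sum of $\zeta_i$ within $I_j$, starting at its left end and allowing the empty sum. Define $B_j$ likewise from $\omega_i^2/3-q_i$. Abel summation in each cell gives
$$G(\Delta)\le\sum_j(2\delta_jA_j+B_j)-\frac13\sum_i\omega_i^2\Delta_i^2\le1+\sum_j\xi_j,\qquad \xi_j=B_j+\sup_{0\le\delta\le1}\Big(2\delta A_j-\frac{2^j\delta^2}{12}\Big).$$
The cell $I_j$ has weight at most $2^j$. By (1) and the martingale maximal inequalities,
$$\mathbb P\{A_j>C(2^{j/2}\sqrt x+x)\}\le e^{-x},\qquad \mathbb P\{B_j>x\}\le e^{-x}.$$
Hence $\mathbb P\{\xi_j>Cx\}\le2e^{-x}$, and $\mathbb Ee^{c\xi_j}\le2$. The $\xi_j$ are independent and do not depend on $\Delta$. Their sum therefore exceeds $C(\log(2+W)+x)$ with probability at most $e^{-x}$. □

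**Proposition 3 (Monotone Filters)** *Fix $h\in\mathcal M$ and let $V=\sum_i\omega_i^2h_i(1-h_i)$. For every $\lambda>0$,*
$$\mathbb E\sup_{h'\in\mathcal M}G_\lambda(h'-h)\le48+50\,(W/\lambda)^{1/3}. \tag{2}$$
*Moreover*
$$\mathbb E\sup_{h'\in\mathcal M}G(h'-h)\le C\big(V^{1/3}+\log(2+W)\big). \tag{3}$$

*Proof:* Integrating over level sets,
$$G_\lambda(h'-h)=2\int_0^1\sum_i\big(1_{h'_i>t}-1_{h_i>t}\big)\big(\zeta_i-\lambda q_i(t-h_i)\big)\,dt. \tag{4}$$
For fixed $t$, the indices that contribute form an interval immediately to the right or to the left of the deterministic cut between $\{i:h_i>t\}$ and its complement. The summands are $\pm\zeta_i-\lambda q_i|t-h_i|$, with the sign determined by the side. For any $\theta(t)>0$ they are at most
$$\big(\pm\zeta_i-\lambda\theta(t)q_i\big)+\lambda q_i\big(\theta(t)-|t-h_i|\big)_+ .$$
For $0<b\le1$ and $s=b/12$, the Cauchy–Schwarz inequality and (1) give
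$$\mathbb Ee^{s(\pm\zeta_i-bq_i)}\le\exp\big(4s^2\omega_i^2-sb\,\omega_i^2/3\big)=1 .$$
So the largest partial sum of $\pm\zeta_i-bq_i$ from a fixed starting point has mean at most $12/b$. Take $b=\min\{1,\lambda\theta(t)\}$ and add the two sides of the cut:
$$\mathbb E\sup_{h'}G_\lambda(h'-h)\le48+\int_0^1\frac{48\,dt}{\lambda\theta(t)}+2\lambda\sum_i\omega_i^2\int_0^1\big(\theta(t)-|t-h_i|\big)_+dt. \tag{5}$$
The constant choice $\theta=(\lambda^2W)^{-1/3}$ gives (2).

For (3), let $\lambda=1$, $\tau(t)=t(1-t)$, $\eta=(1+V)^{-1/3}$, $\delta=(2+W)^{-1/2}$ and
$$\theta(t)=\min\big\{\tau(t)/2,\ \eta\sqrt{\tau(t)}\big\}+\delta .$$
Then $\int_0^1dt/\theta(t)\le C(\log(2+W)+1/\eta)$.

Suppose $|t-h_i|<\theta(t)$. Since $\tau$ is 1-Lipschitz, $\tau(t)\le2\tau(h_i)+2\delta$. Distinguishing $\tau(h_i)\ge\delta$ from $\tau(h_i)<\delta$, we get $\theta(t)\le2\eta\sqrt{\tau(h_i)}+3\delta$. The last integral in (5) is at most the square of this bound. The last term of (5) is thus at most $16\eta^2V+36$, which proves (3). □

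**Proposition 4 (The Whole Hull)** *We have $\mathbb E\sup_{h,h'\in\mathcal H}G(h'-h)\le C\log\kappa\,\log(N+W)$.*

*Proof:* As a function of $\sigma$, the difference $h'-h$ is analytic and bounded by 2 on $\operatorname{Re}\sigma>0$. On an interval $[a,2a]$, its Taylor polynomial of degree $p-1$ at $3a/2$ has error at most $3^{1-p}$. Cover the spectrum by $\lceil\log_2\kappa\rceil$ such intervals and take $p=1+\lceil\log_3(N+W)\rceil$.

This gives a subspace $E$ of dimension at most $p\lceil\log_2\kappa\rceil$ such that each $h'-h$ is within $1/(N+W)$ of $E\cap[-2,2]^N$ in the maximum norm. The replacement changes $G$ by at most $\sum_i(2|\zeta_i|+3q_i)/(N+W)$, whose mean is bounded.

If the $\chi_i$ are independent and centered with variance at most $C\omega_i^2$, orthogonal projection in the coordinates $\omega_i\Delta_i$ shows that
$$\mathbb E\sup_{\Delta\in E}\Big[\sum_i\chi_i\Delta_i-\tfrac12\sum_i\omega_i^2\Delta_i^2\Big]\le C\dim E. \tag{6}$$
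Write
$$G(\Delta)=\Big[2\sum_i\zeta_i\Delta_i-\tfrac12\sum_i\omega_i^2\Delta_i^2\Big]+\Big[\sum_i(\omega_i^2-q_i)\Delta_i^2-\tfrac12\sum_i\omega_i^2\Delta_i^2\Big].$$
The first bracket is covered by (6). In the second, symmetrization replaces $\omega_i^2-q_i$ by $r_i|q_i-q'_i|$, with random signs $r_i$ and independent copies $q'_i$. The contraction argument [16], applied one coordinate at a time with the deterministic term kept in place, then replaces $\Delta_i^2$ by $4\Delta_i$ in the random sum. Now (6) applies again. □

## 3 Learning the Trade-off over a Relaxed Set

### 3.1 Learning the Filter using Mallows' Criterion

Let $Y\sim\mathcal N(f,I_n)$, where $f\in\mathbb R^n$ is arbitrary. The coordinates $y_i=\sigma_i^{-1/2}U_i^TX^TY$ satisfy $y=\mu+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_N)$. Up to terms that do not depend on $h$, the loss $\|Xw(h)-f\|^2$, its mean and Mallows' criterion are
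$$\ell(h)=\sum_i(h_iy_i-\mu_i)^2,\qquad R(h)=\sum_i\big[(1-h_i)^2\mu_i^2+h_i^2\big],\qquad C_p(h)=\sum_i\big[(1-h_i)^2y_i^2+2h_i\big].$$
For a closed convex set $\mathcal A\subset\mathcal M$, let $\hat h_{\mathcal A}$ be the minimizer of $C_p$ over $\mathcal A$. It is almost surely unique.

**Proposition 5 (Reduction to the Offset Process)** *Let $\hat h=\hat h_{\mathcal A}$.*

*(a) The pairs $\zeta_i=\varepsilon_iy_i-1$, $q_i=y_i^2$ are admissible with $\omega_i^2=1+\mu_i^2$, and $\ell(\hat h)-\ell(h)\le G(\hat h-h)$ for all $h\in\mathcal A$.*

*(b) Suppose $(1,\dots,1)\in\mathcal A$. There are admissible pairs with $\omega_i^2\le1+\min\{\mu_i^2,N^4\}$ whose offset process $G^\circ$ satisfies, for each fixed $h\in\mathcal A$,*
$$\mathbb E\ell(\hat h)-R(h)\le C+\mathbb E\sup_{h'\in\mathcal A}G^\circ(h'-h).$$

*Proof:* (a) Admissibility follows from $\operatorname{Var}y_i^2=2+4\mu_i^2$ and
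$$\mathbb Ee^{t\zeta_i}=\frac{e^{-t}}{\sqrt{1-2t}}\exp\frac{t^2\mu_i^2}{2(1-2t)},\qquad \mathbb Ee^{-ty_i^2}=\frac1{\sqrt{1+2t}}\exp\frac{-t\mu_i^2}{1+2t}.$$
The function $\ell(h)-C_p(h)-2\sum_i\zeta_ih_i$ does not depend on $h$. First order optimality over a convex set gives $C_p(\hat h)-C_p(h)\le-\sum_iy_i^2(\hat h_i-h_i)^2$. Together these give the inequality.

(b) Let $i_0$ be the last index with $|\mu_{i_0}|>N^2$. If there is none, (a) suffices. Otherwise, obtain $G^\circ$ by replacing the pairs with $i\le i_0$ by $(0,0)$. It remains to show that $\sum_{i\le i_0}\mathbb E\zeta_i\hat h_i\le C$.

Put $u=1-\hat h$. With the other observations fixed, $u_i$ minimizes $y_i^2u_i^2+\phi(u_i)$, where the convex function $\phi$ arises by minimizing over the other coordinates. Thus $-2y_i^2u_i\in\partial\phi(u_i)$. By monotonicity of $\partial\phi$, $u_i$ is nonincreasing and $y_i^2u_i$ is nondecreasing in $|y_i|$. So $0\le-y_i\,\partial u_i/\partial y_i\le2u_i$ almost everywhere, and $y_iu_i$ is Lipschitz in $y_i$. Gaussian integration by parts gives
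$$\mathbb E\zeta_i\hat h_i=-\mathbb E\zeta_iu_i=-\mathbb E\Big[y_i\frac{\partial u_i}{\partial y_i}\Big]\le2\,\mathbb Eu_i .$$
Since $C_p(\hat h)\le C_p(1,\dots,1)=2N$, we have $u_i\le u_{i_0}\le\min\{1,\sqrt{2N}/|y_{i_0}|\}$ for $i\le i_0$. This has mean at most $C/N$. □

**Theorem 1 (Learning over the Convex Hull)** *Let $\hat h=\hat h_{\mathcal H}$. For every design and every $\mu$,*
$$\mathbb E\ell(\hat h)\le\min_{k\ge1}\ \min_{h\in\mathcal H_k}\big\{R(h)+Ck\log N\big\}, \tag{7}$$
$$\mathbb E\ell(\hat h)\le\min_{h\in\mathcal H}R(h)+C\log\kappa\,\log N. \tag{8}$$
*Moreover, with probability at least $1-e^{-x}$, simultaneously for all $k$ and all $h\in\mathcal H_k$,*
$$\ell(\hat h)\le\ell(h)+Ck\big(\log(N+\|\mu\|^2)+x\big). \tag{9}$$

*Proof:* Propositions 1, 2 and 5(a) give (9). The pairs of Proposition 5(b) have $W\le2N^5$. Applying Propositions 1 and 2 to them gives (7), and Proposition 4 gives (8). □

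By (9), the relaxation is within a logarithm of every tuning rule, including one that sees $\mu$ and picks the ridge of smallest realized loss.

The proof also applies to the hull of any grid of ridges containing $\gamma=0$, with comparison to mixtures on that grid. The estimator is then a quadratic program over a simplex, and the bounds do not depend on the size of the grid. Inequalities (7) and (9) hold for the gradient flow filters $1-e^{-t\sigma}$ as well, since $\Delta'$ in Proposition 1 is then itself an exponential sum.

**Theorem 2 (Learning over the Polytope)** *Let $\mathcal A$ be $\mathcal P$ or $\mathcal M$. Let $h^*$ minimize $R$ over $\mathcal A$, and let $\mathrm{df}=\sum_ih_i^*\le N$ be its degrees of freedom. For every design and every $\mu$,*
$$\mathbb E\ell(\hat h_{\mathcal A})\le R(h^*)+C\big(\mathrm{df}^{1/3}+\log N\big). \tag{10}$$
*For $\mathcal A=\mathcal M$ we also have $\mathrm{df}\le R(h^*)$.*

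*Proof:* By (3) and Proposition 5(b), it suffices to show that $\sum_i(1+\mu_i^2)h_i^*(1-h_i^*)\le\mathrm{df}$. Both sets are preserved by $h\mapsto\min\{1,(1+s)h\}$ for $s\ge0$. The right derivative of $R$ along this deformation of $h^*$ is nonnegative, which gives
$$\sum_i\mu_i^2h_i^*(1-h_i^*)\le\sum_i(h_i^*)^2 .$$
Adding $\sum_ih_i^*(1-h_i^*)$ to both sides proves (10).

The set $\mathcal M$ is also preserved by $h\mapsto(h-s(1-h))_+$. This gives $\sum_ih_i^*(1-h_i^*)\le\sum_i(1-h_i^*)^2\mu_i^2$, which is $\mathrm{df}\le R(h^*)$. □

**Corollary 1 (Mallows Model Averaging)** *Take any nested linear models, the largest of dimension $N\ge2$, and average their least squares fits with the weights that minimize $C_p$ over the simplex. If $R^*$ is the risk of the best fixed weights, the resulting risk is at most*
$$R^*+C\big((R^*)^{1/3}+\log N\big).$$
*In particular, the ratio of the two risks tends to one whenever $R^*/\log N\to\infty$.*

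*Proof:* Use an orthonormal basis adapted to the models. The averages correspond to the $h\in\mathcal M$ that equal 1 on the smallest model and are constant between consecutive model dimensions. This convex set contains $(1,\dots,1)$ and is preserved by both deformations above, so the proof of Theorem 2 applies. □

### 3.2 The Cross-Validation Setting

Now let the $n$ observations be independent copies of a centered Gaussian vector $(x,y)\in\mathbb R^D\times\mathbb R$. Normalize $\mathbb Ey^2=1$, and let $\mathcal R(w)=\mathbb E(y-w^Tx)^2$ be the prediction risk. Split the sample into $L\ge2$ folds of size $n_v$, leaving $n_t=n-n_v$ training points for each.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of the covariance $\Sigma$ of $x$, with $s_j=0$ for $j>D$. We assume
$$s_{d+1}\le\rho\,s_{2n_t},\qquad d=\lfloor n_t/2\rfloor. \tag{11}$$
This holds for every $\Sigma$ when $D\le n_t/2$. It also holds for flat or polynomially decaying spectra in any dimension $D\ge2n_t$.

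As in [20, Section 3.2], one filter is defined on the pooled eigenvalues of the $L$ training sets, and $\mathcal A$ denotes $\mathcal P$ or $\mathcal H$ for this pooled spectrum. Let $w_l(h)$ be the regressor of the $l$th training set. Let $\hat h$ minimize the average squared validation error over $\mathcal A$, and output $\bar w=L^{-1}\sum_lw_l(\hat h)$. The noise level is not used.

**Theorem 3 (Coupled Cross-Validation)** *Assume (11), and let $h$ be a deterministic function of $\sigma$. With probability at least $1-C/n$,*
$$\mathcal R(\bar w)\le\frac1L\sum_{l=1}^L\mathcal R\big(w_l(h)\big)+C\,\frac{\Psi}{n},$$
*where $C$ depends only on $L$ and $\rho$, in each of the following cases.*

*(i) $\mathcal A=\mathcal P$, the function $h$ is nondecreasing with values in $[0,1]$, $h(\sigma)/\sigma$ is nonincreasing, and $\Psi=n^{1/3}$.*

*(ii) $\mathcal A=\mathcal H$, $h$ is a mixture of $k$ ridges, and $\Psi=k\log n$.*

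*(iii) $\mathcal A=\mathcal H$, $h$ is any mixture of ridges, and $\Psi=\log\kappa\,\log n$, with the largest $\kappa$ among the training sets.*

*Proof:* Constants may depend on $L$ and $\rho$. We may assume that $\Sigma$ is invertible and that $n$ is large.

*Step 1: the prediction norm is equivalent to a diagonal norm.* Fix a training set $(X,Y)$. With independent $g_j\sim\mathcal N(0,I_{n_t})$,
$$K=XX^T=\sum_js_jg_jg_j^T,\qquad Q=X\Sigma X^T=\sum_js_j^2g_jg_j^T .$$
Write $K=K_0+K_1$ and $Q=Q_0+Q_1$ for the parts with $j\le d$ and $j>d$. Put $\tau=\sum_{j>d}s_j$ and $\beta=\sum_{j>d}s_j^2$.

We use two standard facts [29], each valid with probability at least $1-Ce^{-cn}$. First, a standard Gaussian matrix of size $n_t\times d$ or $n_t\times(2n_t-d)$ has all its singular values between $c\sqrt n$ and $C\sqrt n$. Second, for fixed $a_j\ge0$,
$$\Big\|\sum_ja_j(g_jg_j^T-I)\Big\|\le C\Big(\big(n\textstyle\sum_ja_j^2\big)^{1/2}+n\max_ja_j\Big). \tag{12}$$

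The first fact gives $K_0^2\asymp nQ_0$ as quadratic forms. By (11), $ns_{d+1}\le C\tau$ and $ns_{d+1}^2\le C\beta$. Hence (12) gives
$$\|K_1-\tau I\|\le C\sqrt{n\beta},\qquad Q_1\preceq C\beta I .$$
Also $Q_1\succeq c\beta I$. This follows from (12) if $\beta$ exceeds a large multiple of $ns_{d+1}^2$, and otherwise from the first fact applied to the indices $d<j\le2n_t$. In the same way $K_1\succeq c\tau I$. Therefore
$$nQ\asymp K_0^2+n\beta I\asymp(K-\tau I)^2+n\beta I .$$
Let $z_i$ be the coordinate of $Y$ along the $i$th eigenvector of $K$. For all filters $h',h''$ we obtain
$$\big\|\Sigma^{1/2}(w(h')-w(h''))\big\|^2\asymp\frac1n\sum_i\omega_i^2(h'_i-h''_i)^2,\qquad\omega_i^2=z_i^2\,\frac{(\sigma_i-\tau)^2+n\beta}{\sigma_i^2}. \tag{13}$$
Since $\sigma_i\ge c\tau$ and $n\beta\le ns_{d+1}\tau\le C\tau^2$, we have $W\le C\|Y\|^2\le Cn$, again with probability at least $1-Ce^{-cn}$. In particular all filters have risk at most $C$, so we may assume $\Psi\le cn$.

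*Step 2: local Gaussian width.* Condition on the training set, and in case (iii) define $\Psi$ by its own $\kappa$. Let
$$\mathcal K=\{\Sigma^{1/2}(w(h')-w(h)):h'\in\mathcal A\},$$
where $\mathcal A$ is now formed on the spectrum of this training set. It contains the restriction of $\hat h$. The set $\mathcal K$ is convex and contains 0.

For independent standard normal $\xi_i$, the pairs $(\omega_i\xi_i,\omega_i^2)$ are admissible. Their offset process satisfies $\mathbb E\sup_{h'}G(h'-h)\le C\Psi$. This is (2) in case (i), Propositions 1 and 2 in case (ii), and Proposition 4 in case (iii). The supremum of $\sum_i\omega_i\xi_i\Delta_i$ over $\Delta\in\mathcal A-h$ with $\sum_i\omega_i^2\Delta_i^2\le C\Psi$ therefore has mean at most $C\Psi$.

Put $r=\sqrt{\Psi/n}$. By (13) and the Sudakov–Fernique inequality, the set
$$\Theta=\{v/r:v\in\mathcal K,\ \|v\|\le r\}$$
has Gaussian width at most $C\sqrt\Psi$.

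*Step 3: the validation fold.* Let the rows of $\Gamma$ be the whitened validation inputs, so that $\Gamma$ is a standard Gaussian matrix. Let $e$ be the vector of validation residuals of $w(h)$. Put $\nu=\mathcal R(w(h))\le C$ and $b=\mathbb E\,\Gamma^Te/n_v$, so that $\|b\|^2\le\nu$. We claim that, with probability at least $1-C/n$,
$$T(v):=2\Big(\frac{\Gamma^Te}{n_v}-b\Big)^Tv+\|v\|^2-\frac{2\|\Gamma v\|^2}{n_v}\le Cr^2\quad\text{for all }v\in\mathcal K. \tag{14}$$
If $\nu=0$ the linear term vanishes. Otherwise $\Gamma=eb^T/\nu+\Gamma'$, where $\Gamma'$ is independent of $e$ and has Gaussian rows with covariance at most $I$. Thus
$$\frac{\Gamma^Te}{n_v}-b=\Big(\frac{\|e\|^2}{n_v\nu}-1\Big)b+\frac{\Gamma'^Te}{n_v}.$$
Since $\Psi\ge c\log n$, Step 2 and Gaussian concentration bound the inner product of this vector with every $\theta\in\Theta$ by $Cr$, with probability at least $1-C/n$.

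Gordon's inequality [9] gives $\|\Gamma\theta\|\ge\sqrt{n_v-1}-C\sqrt\Psi-t$ for all unit vectors $\theta\in\Theta$, with probability at least $1-e^{-t^2/2}$. We may therefore also assume $\|\Gamma\theta\|^2\ge3n_v/4$ for these vectors.

If $\|v\|\le r$, then $v/r\in\Theta$ and (14) follows. If $\|v\|>r$, then $v/\|v\|\in\Theta$ by convexity, and $T(v)\le Cr\|v\|-\|v\|^2/2\le Cr^2$.

*Step 4: combining the folds.* Let $v_l=\Sigma^{1/2}(w_l(\hat h)-w_l(h))$, and let $\hat{\mathcal R}_l$ be the mean squared validation error in fold $l$. Expanding the squares,
$$\mathcal R(w_l(\hat h))-\mathcal R(w_l(h))=T_l(v_l)+\Big[\hat{\mathcal R}_l(w_l(\hat h))-\hat{\mathcal R}_l(w_l(h))+\frac{\|\Gamma_lv_l\|^2}{n_v}\Big].$$
The brackets have a nonpositive sum, by first order optimality of $\hat h$. A union bound over the folds and the convexity of $\mathcal R$ complete the proof. □

## 4 Worst Case Designs

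We return to the model of Section 3.1. The *worst case regret* of an estimator $\hat\mu$ against a set $\mathcal A$ is
$$\sup_\mu\Big\{\mathbb E\|\hat\mu-\mu\|^2-\min_{h\in\mathcal A}R(h)\Big\}.$$
Products of vectors are taken coordinatewise.

Under the prior with independent $\mu_i\sim\mathcal N(0,h_i/(1-h_i))$, we have $y_i\sim\mathcal N(0,1/(1-h_i))$ and $\mathbb E[\mu\mid y]=hy$. Averaging over this prior,
$$\mathbb E\|\hat\mu-\mu\|^2-\mathbb ER(h)=\mathbb E\|\hat\mu-hy\|^2. \tag{15}$$

**Proposition 6 (Cubes of Filters)** *Let $\varphi_1,\dots,\varphi_k$ have disjoint supports and $0<c_1\le\|\varphi_p\|^2\le C_1$. Suppose that $h^a=h^\circ+\sum_pa_p\varphi_p$ lies in $\mathcal A\cap[\frac14,\frac34]^N$ for all $a\in\{\pm1\}^k$. Then every estimator has worst case regret at least $ck$ against $\mathcal A$, where $c$ depends only on $c_1$ and $C_1$.*

*Proof:* Draw $a$ uniformly, and then draw $\mu$ from the prior associated with $h^a$. By (15), the average regret is at least
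$$\sum_p\mathbb E\big[\|\varphi_py\|^2\operatorname{Var}(a_p\mid y)\big].$$
Let $f_\pm$ be the densities of $y$ on the support of $\varphi_p$ when $a_p=\pm1$. By the Cauchy–Schwarz inequality, the $p$th term is
$$\int\|\varphi_py\|^2\frac{2f_+f_-}{f_++f_-}\ \ge\ \frac{\big(\int\|\varphi_py\|^2\sqrt{f_+f_-}\big)^2}{\int\|\varphi_py\|^2(f_++f_-)/2}.$$
The denominator is at most $4\|\varphi_p\|^2$. The function $\sqrt{f_+f_-}$ is a centered Gaussian density with variances $1/(1-h_i^\circ)\ge1$, multiplied by
$$\prod_i\Big(1-\frac{\varphi_{p,i}^2}{(1-h_i^\circ)^2}\Big)^{1/4}\ge e^{-C\|\varphi_p\|^2}.$$
Each term is thus bounded below by a positive constant. □

**Theorem 4 (Sharpness)** *For all sufficiently large $N$, each of the following holds for some design of rank $N$.*

*(a) Every estimator $h^{\hat\gamma}y$, with any data-dependent $\hat\gamma$, has worst case regret at least $c\sqrt N$ against $\mathcal S$.*

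*(b) The condition number is at most 2, and every estimator has worst case regret at least $cN^{1/3}$ against $\mathcal P$. The estimator $\hat h_{\mathcal P}y$ has worst case regret at least $cN^{1/3}$ even against $\mathcal S$.*

*(c) The estimator $\hat h_{\mathcal H}y$ has worst case regret at least $c\log N$ against $\mathcal S$.*

*(d) The condition number is at most a prescribed $\kappa\in[2,\exp(N^{1/6})]$, and every estimator has worst case regret at least $c\log\kappa\log N$ against $\mathcal H$.*

*Proof:* (a) Let $N=2m$, with $m$ eigenvalues equal to $N^2$ and $m$ equal to $N^{-2}$. For odd $N$, append a negligible eigenvalue with zero signal. Write $y=(y',y'')$ and $\mu=(\mu',\mu'')$ for the two blocks, and draw $\mu\sim\mathcal N(0,I)$.

Every ridge filter is within $N^{-2}$ of 1 on the first block, or within $N^{-2}$ of 0 on the second. The posterior mean of $\ell(h)$ is $m+\|(h-\frac12)y\|^2$. So any rule has average risk at least
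$$m+\tfrac14\mathbb E\min\{\|y'\|^2,\|y''\|^2\}-o(1)=\tfrac32m-(1+o(1))\sqrt{m/(2\pi)},$$
by the central limit theorem.

Up to negligible terms, the ridges $\gamma=N^2$ and $\gamma=N^{-2}$ have risks
$$\tfrac14(\|\mu'\|^2+m)+\|\mu''\|^2\qquad\text{and}\qquad m+\tfrac14(\|\mu''\|^2+m).$$
Both have mean $3m/2$, and their difference has variance $5m/4$. Their minimum has mean $\frac32m-(\sqrt5/2+o(1))\sqrt{m/(2\pi)}$. Since $\sqrt5/2>1$, the claim follows.

(b) Take $\sigma_i=2-i/N$ and the ridge filter $h^\circ(\sigma)=\sigma/(\sigma+2)$. Divide $[1,2]$ into $k=\lfloor N^{1/3}\rfloor$ equal intervals, and let $\varphi_p$ be the tent with slopes $\pm1/32$ supported on the $p$th one. Then $\|\varphi_p\|^2\asymp N/k^3\asymp1$.

On $[1,2]$ we have $(h^\circ)'\ge1/8$ and $(h^\circ/\sigma)'\le-1/16$. Hence $h^\circ+\sum_pa_p\varphi_p\in\mathcal P\cap[\frac14,\frac34]^N$ whenever all $|a_p|\le1$. Proposition 6 gives the first claim.

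For the second claim, use the prior associated with $h^\circ$ and put $\hat\Delta=\hat h_{\mathcal P}-h^\circ$. By (15), the average regret against $\mathcal S$ is at least $\mathbb E\|\hat\Delta y\|^2$. Under this prior the pairs
$$\zeta_i=(1-h_i^\circ)y_i^2-1,\qquad q_i=y_i^2$$
are admissible, because $\zeta_i+1=q_i/\omega_i^2$ is $\chi^2_1$ and $\frac32\le\omega_i^2\le2$. Also $C_p(h^\circ)-C_p(h^\circ+\Delta)=G(\Delta)$, so $\hat\Delta$ maximizes $G$ over $\mathcal P-h^\circ$.

Comparison of the second and fourth moments gives $\mathbb E|\zeta^T\varphi_p|\ge c$. Testing with $\Delta=a\sum_p\operatorname{sign}(\zeta^T\varphi_p)\varphi_p$, for a small constant $a$, shows that $\mathbb EG(\hat\Delta)\ge ck$. On the other hand, (2) gives
$$\mathbb EG(\hat\Delta)\le48+50(2N/\lambda)^{1/3}+\lambda\,\mathbb E\|\hat\Delta y\|^2 .$$
A large constant $\lambda$ yields $\mathbb E\|\hat\Delta y\|^2\ge cN^{1/3}$.

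(c) Let $\mu=0$, so that the best ridge has risk 0. Take $\sigma_i=B^{-i}$ and let $B\to\infty$. Every vertex of $\mathcal M$ is a limit of ridge filters, so $\mathcal H\to\mathcal M$ and $\hat h_{\mathcal H}\to\hat h_{\mathcal M}$ almost surely. By Fatou's lemma it suffices to treat $\hat h=\hat h_{\mathcal M}$.

With $\zeta_i=y_i^2-1$ and $q_i=y_i^2$, the filter $\hat h$ maximizes $G$ over $\mathcal M$. We have $\hat h_1<1$, since slightly lowering all coordinates equal to 1 would decrease $C_p$. So $\hat h$ can be rescaled in both directions, and stationarity gives $\ell(\hat h)=\|\hat hy\|^2=G(\hat h)$. By (4),
$$G(\hat h)=2\int_0^1\max_{0\le j\le N}\sum_{i\le j}(\zeta_i-ty_i^2)\,dt .$$
Equality holds because the smallest maximizing $j$ is nonincreasing in $t$, and so defines the level sets of a filter in $\mathcal M$.

For $N^{-1/2}\le t\le t_0$, with $t_0$ a small constant, take $j=\lfloor t^{-2}\rfloor$. By the central limit theorem, the positive part of the sum has mean at least $c/t$. Integration gives $c\log N$.

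(d) Let $k=\lfloor\log\kappa\log N/200\rfloor$ and $\eta=(\log\kappa)/k$. Use the eigenvalues $t_p=e^{p\eta}$ for $p=1,\dots,k$, each with multiplicity between $N/(2k)$ and $2N/k$. Let $h^\circ$ be the mixture with mass $1/3$ at $\gamma=0$, mass $1/3$ at $\gamma=\infty$, and mass $1/(3k)$ at each $\gamma=t_p$. Then $h^\circ\in[\frac13,\frac23]^N$.

Move mass $\alpha_p$ from $\gamma=0$ to $\gamma=t_p$, where $|\alpha_p|\le1/(3k)$. The filter stays in $\mathcal H$, and its value at $t_j$ changes by $-(A\alpha)_j$, where $A_{jp}=t_p/(t_j+t_p)$. The inversion formula for Cauchy matrices [24] gives
$$|(A^{-1})_{pj}|=\frac{4t_j}{(t_j+t_p)\,b_jb_p},\qquad b_j=\prod_{i\ne j}\frac{|t_j-t_i|}{t_j+t_i}.$$
Here
$$\log b_j\ge2\sum_{i\ge1}\log\tanh\frac{i\eta}2\ge2\int_0^\infty\log\tanh\frac{x\eta}2\,dx=-\frac{\pi^2}{2\eta}.$$
So the entries of $A^{-1}$ are at most $4e^{\pi^2/\eta}\le4N^{1/20}$ in modulus. The values of $h^\circ$ at $t_1,\dots,t_k$ can therefore be changed independently, within $\mathcal H$, by any amounts up to $N^{-1/20}/(12k^2)$.

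As $k\le N^{1/6}\log N$, this bound exceeds $\sqrt{k/N}$ for large $N$. Proposition 6 now applies, with $\varphi_p$ equal to $\sqrt{k/N}$ on the indices of the eigenvalue $t_p$ and zero elsewhere. □

Since $\mathcal P\subset\mathcal M$ and $\min_{\mathcal M}R\le N$, part (b) shows that no estimator improves the exponent $1/3$ in Corollary 1. The proof of (c) shows that Mallows' weights also incur the term $\log N$.

## 5 Conclusions

Convex relaxation of the ridge path improves the worst case accuracy of tuning, from $\sqrt N$ on the path to $N^{1/3}$ on the polytope of [20] and $\log N$ on the convex hull. The two relaxations differ because the polytope permits many independent local perturbations of a ridge filter, while a mixture of ridges differs from it by at most three monotone pieces. The analysis uses Gaussian distributions, and the lower bounds concern fixed designs. Matching lower bounds in random design, and the leave-one-out criterion, are not settled here.
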